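# Learning In-context $n$-grams One Lag at a Time: Gradient Flow Visits the Sub-$n$-grams in Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context $n$-gram tasks imitate the unigram estimator, then the bigram estimator, and so on, pausing at each. These estimators are known to be near-stationary points, which does not show that training reaches them or leaves them. We prove that it does both. We study a two-layer, multi-head softmax transformer whose positional logits and full query–key matrix are trained together on the cross-entropy loss, from a generic initialization of order one. For every $n$ and every vocabulary size, when the attention window is wide and the source is weakly dependent, gradient flow passes through the $1$-gram, $2$-gram, …, $n$-gram estimators in this order. We determine which head learns which lag, and give the length of every plateau to leading order in closed form. The order is imposed by the architecture and does not depend on which lags are most informative. The result extends to SGD, and to dependence of constant strength when the predicted symbols are labels attached to independent tokens.

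## 1 Introduction

Transformers can learn a task from their prompt (Brown et al., 2020), and they often acquire this ability abruptly, after a long stretch of flat loss (Olsson et al., 2022). In-context $n$-grams give a clean example. Edelman et al. (2024) observed that the loss descends a staircase whose levels are the losses of the $k$-gram counting estimators.

Varre, Yüce and Flammarion (2025) constructed parameters that implement these estimators and proved that the population gradient nearly vanishes there. They left the dynamics open. They also observed that the most recent token is matched first, and conjectured that the skip connection is responsible. This leaves the question:

<p align="center"><em>Does training pass through the sub-n-grams, in what order, and how long does it stay at each?</em></p>

We answer it by following one training trajectory from initialization to the $n$-gram estimator. We use no layer-wise schedule, no vanishing initialization, no assignment of heads to lags, and no reduction of the query–key matrix to a few scalars. Our contributions are the following.

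- In Section 3, we give three conditions on a loss under which the transformer learns one lag at a time, and we compute the transition times.
- In Section 4.1, we apply this to weakly dependent in-context $n$-grams at finite sequence length. The model visits every $k$-gram estimator in turn. The length of a plateau, multiplied by the height of the drop that ends it, is an explicit function of the initialization and the vocabulary size.
- In Section 4.3, we show that removing the skip connection lengthens the first plateau from linear to at least quadratic in the window size. Together with the main theorem, this confirms the conjecture above in our setting. We also treat SGD and dependence of constant strength.

### 1.1 Related Work

**Representing in-context $n$-grams.** Rajaraman et al. (2024) construct transformers that compute counting estimators, and D'Angelo et al. (2026) show how finite weights smooth them. Varre et al. (2025) is our starting point. We use a form of their stationarity condition, and their observation that softmax derivatives are bounded by softmax outputs.

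**Training induction heads.** Bietti et al. (2023) analyze a few gradient steps. Nichani et al. (2024) prove convergence of a two-stage algorithm when each token has one parent. Chen et al. (2024) allow several parents, using a feed-forward selector, three training stages, and heads that favor different lags from the start. The last two works do not need weak dependence, but neither describes a passage through the sub-$n$-grams.

Muşat et al. (2025) find the emergence time of one induction head when three scalars are trained. Gibson et al. (2026) give an effective theory of the unigram-to-bigram transition in terms of one positional logit and one query–key weight. That pair of variables also drives each of our transitions. Zucchet et al. (2025) study a related feedback for sparse attention. To our knowledge, no published result proves the whole staircase.

**Stage-wise learning.** Yüksel et al. (2026) prove stage-wise head specialization for a one-layer regression surrogate, in which features are learned in order of importance. Jump times between saddles have been computed in small-initialization limits (Pesme and Flammarion, 2023; Kunin et al., 2025), where inactive units compete much as our heads do. Our small parameter is instead the inverse window size. The way each lag unlocks the next resembles the staircase property of Abbe et al. (2022). Lemma B.3 is a softmax analogue of the balancedness law of Du et al. (2018).

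## 2 Problem Setting

**Notation.** The vocabulary is $[S]$ with $S\ge2$, and $r=n-1\ge1$. We write $e_x$ for one-hot vectors, $\nu=\mathbf 1/S$, $\Pi=I-\mathbf 1\mathbf 1^\top/S$, and $\sigma$ for the softmax. Norms are Euclidean or Frobenius. A *relabeling* of $[S]^r$ applies a separate permutation of $[S]$ to each coordinate.

The numbers $S$ and $n$, the number of heads $m\ge r$, and a bound $B\ge 1$ are fixed. Constants $c,C>0$ may depend on them. Asymptotic notation refers to the window size $M\to\infty$.

### 2.1 The In-context $n$-gram Task

A task is a kernel $P(\cdot\mid\mathbf c)$, $\mathbf c\in[S]^r$, drawn from a prior. The first $r$ tokens are arbitrary, and then $x_i\sim P(\cdot\mid x_{i-1},\dots,x_{i-r})$. For a tensor $V\in\mathbb R^{[S]^r}$, put $P[V]=\sum_{\mathbf c}V(\mathbf c)P(\cdot\mid\mathbf c)$. Define $\Delta[V]$ in the same way from $\Delta(\mathbf c)=P(\cdot\mid\mathbf c)-\nu$.

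**Assumption 2.1 (dependence of strength $\varepsilon$).** We have $\mathbb E\Delta=0$, $\mathbb E\|\Delta\|^4\le B\varepsilon^4$, and
$$\tfrac S2\,\mathbb E\|\Delta[V]\|^2=\varepsilon^2\|V\|_\Sigma^2,$$
where the quadratic form $\|\cdot\|_\Sigma^2$ is invariant under relabelings and has eigenvalues in $[1/B,B]$.

Independent $\mathrm{Dir}(\alpha\mathbf 1)$ rows with $\alpha\ge1$ satisfy this with $\Sigma=I$ and $\varepsilon^2=\frac{S-1}{2(S\alpha+1)}$. Other choices of $\Sigma$ make distant lags far more informative than recent ones.

**Estimators and loss.** The $k$-gram estimator $\hat p_k$ is the average of $e_{x_i}$ over the positions $i\le T$ whose preceding $k-1$ tokens equal those preceding position $T+1$. It is $\nu$ if there is no such position. The loss of a predictor $p$ is
$$\mathcal L=-\mathbb E\log\big(p[x_{T+1}]+\varepsilon^3\big).$$
The floor keeps the loss finite, as in Chen et al. (2024). We write $\mathcal L_k$ for the loss of $\hat p_k$.

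### 2.2 The Disentangled Transformer

Head $h\in[m]$ of the first layer has logits $w^h\in\mathbb R^M$ and attends to lags $1,\dots,M$ with weights $a^h=\sigma(w^h)$. The outputs are concatenated with the skip connection, which has index $0$:
$$z_i^0=e_{x_i},\qquad z_i^h=\sum_{l=1}^M a^h_l\,e_{x_{i-l}}.$$
The second layer has a full query–key matrix $W$, with blocks $W_{gh}\in\mathbb R^{S\times S}$. It outputs the probability vector
$$p_\Theta\;\propto\;\sum_{i=M+1}^T\exp\Big(\sum_{g,h=0}^m (z_T^g)^\top W_{gh}\,z_i^h\Big)e_{x_i}.$$

This is the simplified transformer of Varre et al. (2025) with two changes. Positions are relative and windowed, as in Chen et al. (2024). The query, key and first-layer value matrices are merged into $W$, as in Nichani et al. (2024). All of $\Theta=(w,W)$ follows the gradient flow $\dot\Theta=-\nabla\mathcal L$.

### 2.3 Initialization

Let
$$\mathcal M(y)=e^{y^2/2}\int_y^\infty e^{-s^2/2}\,ds,\qquad y_{gh}=\frac{\operatorname{tr}(\Pi W_{gh})}{\sqrt{S-1}}.$$
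Set $h_0=0$. For $k=1,\dots,r$, give each head $h\notin\{h_0,\dots,h_{k-1}\}$ the *clock*
$$\kappa_k(h)=\mathcal M(y_{h_{k-1}h})\big/a^h_k,$$
evaluated at initialization. Let $h_k$ be the head with the smallest clock, and let $\kappa_k=\kappa_k(h_k)$.

**Definition 2.2.** An initialization is *$B$-regular* if:

1. all $|w^h_l|\le B$, and $\|W\|\le B$;
2. for each $k$, every other clock $\kappa_k(h)$ is at least $(1+1/B)\kappa_k$;
3. the Gram matrix of $a^1,\dots,a^m$ has smallest eigenvalue at least $1/(BM)$.

In this case $\kappa_k$ is of order $M$. Regularity is generic. Suppose the logits are i.i.d. with a compactly supported density, and $W$ is independent of them with any fixed law, for example zero or Gaussian. By the law of large numbers, $M$ times the Gram matrix converges to a positive definite matrix, and ratios of clocks converge to variables that almost surely differ from $1$. For large $M$, the probability of $B$-regularity therefore tends to $1$ as $B\to\infty$.

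## 3 A Sufficient Condition for Stage-wise Learning

Write $\xi_j=x_{T+1-j}$ for $j\le M+1$, and $\bar e_j=e_{\xi_j}-\nu$. The query consists of the blocks
$$z^0=\nu+\bar e_1,\qquad z^g=\nu+\sum_{j=1}^M a_j^g\,\bar e_{j+1}.$$
Define
$$v^h=\Pi\sum_{g=0}^m W_{gh}^\top z^g,\qquad u_0=v^0,\qquad u_l=\sum_{h=1}^m a^h_l\,v^h\quad(l\ge1).$$
Up to a constant, the score of position $i$ is $\sum_{l=0}^M u_l[x_{i-l}]$. If the tokens were independent and uniform, the context of an attended position would have law
$$Q=q_1\otimes\dots\otimes q_r,\qquad q_l=\sigma(u_l).$$
The $(k+1)$-gram estimator corresponds to
$$R^k=e_{\xi_1}\otimes\dots\otimes e_{\xi_k}\otimes\nu^{\otimes(r-k)}.$$

Let $\theta$ collect the logits and the blocks $W_{gh}$ with $h\ge1$. We study losses
$$F(\theta)=\mathbb E\,f(Q;\xi_1,\dots,\xi_r),\qquad \xi\text{ uniform on }[S]^{M+1}.$$

**Definition 3.1.** The function $f$ is *admissible* if:

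(a) it is $C^2$ and $1/B$-strongly convex in $Q$ on the simplex, with first and second derivatives bounded by $B$;

(b) it is unchanged when a relabeling acts on both arguments;

(c) for each $k$, its derivative at $R^k$ vanishes along all directions $V\otimes\nu^{\otimes(r-k)}$ in which the entries of $V$ sum to zero.

Condition (c) is a form of the stationarity condition of Varre et al. (2025). Define
$$F_k=f(R^k),\qquad \chi_k=-\frac{d}{d\lambda}f\big((1-\lambda)R^{k-1}+\lambda R^k\big)\Big|_{\lambda=0}.$$
Both are independent of $\xi$ by (b), and $\chi_k\ge c$ by (a) and (c).

We say that $\theta$ is *in state $k$* if $\mathbb E\|Q-R^k\|^2=o(1)$, $a_l^{h_l}=1-o(1)$ for $1\le l\le k$, and every other first-layer attention weight is $o(1)$.

**Theorem 3.2.** *Let $f$ be admissible. Let $\theta(t)$ be an absolutely continuous path with $\|\dot\theta+\nabla F(\theta)\|\le M^{-3}$, starting within $M^{-1/3}$ in each coordinate of a $B$-regular point. Put*
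$$\tau_k=S\sqrt{S-1}\;\kappa_k/\chi_k.$$
*There are times $0=s_0<s_1'<s_1<\dots<s_r'<s_r$ with*
$$s_k'-s_{k-1}=\tau_k+o(M),\qquad s_k-s_k'=O(M^{1/5}),$$
*such that $\theta$ is in state $k-1$ uniformly on $[s_{k-1},s_k']$, and in state $r$ at $s_r$.*

*Moreover, on $[0,s_r]$ we have $\|W\|\le C_0\log M$, each logit $w_j^h$ with $j>r$ moves by $o(1)$, and $\sum_{j>r}a_j^h\ge c(\log M)^{-3}$.*

## 4 Stage-wise Dynamics on In-context $n$-grams

### 4.1 Gradient Flow Visits Every $k$-gram Estimator

**Theorem 4.1.** *There is a constant $C$ such that the following holds for every $\zeta>0$ and all sufficiently large $M$. Suppose that Assumption 2.1 holds with $\varepsilon\le M^{-C}$, that $T\ge\varepsilon^{-5}$, and that $\Theta(0)$ is $B$-regular. Set $t_0=0$, $t_n=\infty$, and*
$$t_k-t_{k-1}=\frac{S\sqrt{S-1}}{2}\cdot\frac{\kappa_k}{\mathcal L_k-\mathcal L_{k+1}},\qquad 1\le k<n.\tag{1}$$

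*(a) For $k<n$, both $\mathcal L_k-\mathcal L_{k+1}$ and $\mathbb E\|\hat p_k-\hat p_{k+1}\|^2$ are of order $\varepsilon^2$. Hence each duration in (1) is of order $M/\varepsilon^2$.*

*(b) For every $k\le n$ and every $t\in[t_{k-1}+\zeta M/\varepsilon^2,\;t_k-\zeta M/\varepsilon^2]$,*
$$\mathbb E\|p_{\Theta(t)}-\hat p_k\|^2\le\zeta\varepsilon^2,\qquad|\mathcal L(\Theta(t))-\mathcal L_k|\le\zeta\varepsilon^2.$$

*(c) For $k<n$, on the same interval, head $h_l$ puts weight at least $1-\zeta$ on lag $l$ for each $1\le l<k$, and every other first-layer weight is at most $\zeta$. For $k=n$, this holds at some time within $\zeta M/\varepsilon^2$ of $t_{n-1}$.*

After rescaling, the loss curve thus converges to an explicit step function. On each step the model computes the corresponding counting estimator, up to an error negligible compared with the distance between estimators. To leading order, neither the order of the lags, nor the winning heads, nor the product of plateau length and drop height depends on the prior.

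For example, take the Dirichlet prior and $W(0)=0$. Lag $k$ goes to the unused head that initially attends to it most, and
$$t_k-t_{k-1}\sim\sqrt{\frac\pi2}\;\frac{(S\alpha+1)\,S^{\,n-k+1}}{(S-1)^{3/2}\;a_k^{h_k}(0)}.$$

### 4.2 Proof Sketch

A fast initial phase removes the dependence of the score on the key's own token. After it, the loss equals a constant plus $\varepsilon^2F$ up to small errors, where $f=\|Q-R^r\|^2_\Sigma$. The rest is Theorem 3.2, which rests on three mechanisms.

**Only one new lag has a gradient.** To match lag $l$, the query must contain $\xi_l$. The skip connection supplies $\xi_1$, and a head that attends to lag $l$ supplies $\xi_{l+1}$. At the $k$-gram, the query therefore contains $\xi_1,\dots,\xi_k$, and only $\xi_k$ is unused.

**The unused heads race for it.** For each unused head, the variables $y=y_{h_{k-1}h}$ and $a=a_k^h$ satisfy, to leading order,
$$\dot y=\gamma a,\qquad \dot a=\gamma a^2y,\qquad \gamma=\frac{\chi_k}{S\sqrt{S-1}}.$$
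This system blows up at time $\kappa_k(h)/\gamma$. The first head to blow up removes the gradient before the others finish.

**The winner stays on its lag.** As the new match sharpens, the winner's second-layer weights grow to order $\log M$. An approximate conservation law then forces its attention on all other lags down to $O(\log^{-2}M)$ in total. This outweighs its large weights and excludes it from later races.

### 4.3 Extensions and Perspectives

**The role of the skip connection.** For $n\ge3$, a model whose scores ignore the skip connection can still represent a match at lag $2$. It takes much longer to learn anything.

**Proposition 4.2.** *In the setting of Theorem 4.1, freeze all blocks $W_{0h}$ and $W_{g0}$ at zero. Then $\mathbb E\|p_{\Theta(t)}-\hat p_1\|^2=o(\varepsilon^2)$ for all $t\le cM^2/\varepsilon^2$.*

**Stochastic gradients.** The error allowed in Theorem 3.2 covers discrete steps and sampling noise, at polynomial cost.

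**Corollary 4.3.** *Run SGD with step size $\varepsilon^4$ and fresh batches of size at least $\varepsilon^{-7}$, and interpolate the iterates linearly. With probability at least $1-\varepsilon$, parts (b) and (c) of Theorem 4.1 hold for $k<n$, and their conclusions for $k=n$ hold at some time within $\zeta M/\varepsilon^2$ of $t_{n-1}$.*

**Dependence of constant strength.** Weak dependence serves to make the contexts in the sequence nearly uniform. It is unnecessary when they are uniform by design. In the *labeled task*, the tokens $x_i$ are independent and uniform, and position $i$ carries a label $Y_i\sim P(\cdot\mid x_{i-1},\dots,x_{i-r})$. The scores are unchanged. The model and the estimators average $e_{Y_i}$ in place of $e_{x_i}$, the target is $Y_{T+1}$, and the floor in the loss is $1/T$.

**Theorem 4.4.** *In the labeled task, suppose that the law of $P$ is invariant under relabelings of the context, that all entries of $P$ are at least $1/B$, and that $\mathbb E\|P[V]\|^2\ge\|V\|^2/B$ for zero-sum $V$. Let $T\ge M^C$ and let $\Theta(0)$ be $B$-regular. Then the conclusions of Theorem 4.1 hold with $\varepsilon=1$ and*
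$$t_k-t_{k-1}=\frac{S\sqrt{S-1}\;\kappa_k}{\mathbb E\,\chi^2\big(P[R^k]\,\big\|\,P[R^{k-1}]\big)},$$
*where $\chi^2$ is the chi-squared divergence.*

**Limitations.** For the Dirichlet prior, Theorem 4.1 needs $\alpha$ polynomially large in $M$. It does not cover the values $\alpha\approx1$ used in experiments. The window is much shorter than the sequence, and our $o(1)$ terms decay only logarithmically in $M$. We do not treat factorized weights or Adam. The Adam runs of Varre et al. (2025) show two heads moving to lag $1$ together, which does not happen in the regime studied here.

## 5 Conclusion

In the regimes above, the sub-$n$-grams are the states through which training passes. Each plateau is the time an unused head needs to single out one position of a wide window, and each head that succeeds gives the query the token needed for the next lag. The main open problem is to describe the trajectory for Markov sources with dependence of constant strength.

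## A Organization of the Appendix

Appendix B contains the supporting lemmas. Appendix C proves Theorem 3.2, Appendix D proves Theorem 4.1, and Appendix E proves the extensions.

Throughout, $\Lambda=\log M$, and $W$ denotes the blocks with $h\ge1$. The *column* of head $h$ is $W_{\cdot h}=(W_{gh})_{g\ge0}$, and its *centered row* is $\Pi W_{h\cdot}=(\Pi W_{hh'})_{h'\ge1}$. In Appendices B and C, the index of $u_l$ ranges over $[r]$. The error $M^{-3}$ in the equation of motion is absorbed into the other error terms, and is mentioned only where it is amplified.

## B Supporting Lemmas

### B.1 The Loss Near a Sub-$n$-gram

Let $Q^k=q_1\otimes\dots\otimes q_k\otimes\nu^{\otimes(r-k)}$, and set
$$f_k=f(Q^k)-F_k,\qquad \tilde f_k=f(Q)-f(Q^k),$$
$$d_k=\sum_{l\le k}(1-q_l[\xi_l]),\qquad \rho_l=-\nabla_{u_l}f.$$
The *matching error* is $\mathcal E_k=\mathbb Ef_k$. Thus $F=F_k+\mathcal E_k+\mathbb E\tilde f_k$ and $\mathcal E_0=0$.

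**Lemma B.1.**

1. *We have $cd_k^2\le f_k\le Cd_k^2$ and $\|\nabla_uf_k\|\le Cf_k$.*
2. *For $l\le k$, we have $\|\rho_l\|\le Cd_k$ and $\|\nabla_{u_l}\tilde f_k\|\le Cd_k\max_{i>k}\|u_i\|$.*
3. *Each $\rho_l$ is a Lipschitz function of $(q_1,\dots,q_r)$. At $R^{k-1}$ it vanishes for $l<k$, and is a constant multiple of $\bar e_l$ for $l\ge k$. For $l=k$ the constant is $\chi_k/(S-1)$.*
4. *At $(1-\lambda)R^{k-1}+\lambda R^k$, we have $\langle\rho_k,\bar e_k\rangle\ge c(1-\lambda)^2$.*
5. *If $d_k$ is below a small constant, then $\sum_{l\le k}\langle\nabla_{u_l}f_k,\bar e_l\rangle\le-f_k/2$.*

*Proof.* The distance $\|Q^k-R^k\|_1=2(1-\prod_{l\le k}q_l[\xi_l])$ is comparable to $d_k$. By conditions (a) and (c), $f_k$ is comparable to its square, and the derivative of $f$ at $Q^k$ along the directions in (c) is $O(d_k)$. The softmax Jacobian $\operatorname{diag}(q_l)-q_lq_l^\top$ has norm at most $2(1-q_l[\xi_l])$. This gives item 1. It also gives item 2, because $\nabla_{q_l}f$ is bounded and Lipschitz in the other factors.

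At $R^{k-1}$, the Jacobian vanishes for $l<k$. For $l\ge k$, the vector $\rho_l$ has zero sum, and by (b) it is fixed by every permutation that fixes $\xi_l$. It is therefore a multiple of $\bar e_l$, and by (b) the multiple does not depend on $\xi$.

Moving $u_l$ along $\bar e_l$ moves $q_l$ with velocity $q_l[\xi_l](e_{\xi_l}-q_l)$. On the segment in item 4, taking $l=k$, this moves $\lambda$ with velocity $q_k[\xi_k](1-\lambda)\ge(1-\lambda)/S$. At $\lambda=0$ we get $\langle\rho_k,\bar e_k\rangle=\chi_k/S$. Since $\|\bar e_k\|^2=(S-1)/S$, item 3 follows. Along the segment, $f$ is strongly convex and has zero derivative at $\lambda=1$, which gives item 4.

Finally, moving every $u_l$ with $l\le k$ along $\bar e_l$ moves $Q^k$ with velocity $R^k-Q^k+O(d_k^2)$, and the error is a direction of the type in (c). By convexity, $f_k$ changes at rate at most $-f_k+O(d_k^3)$. ∎

### B.2 Gradients and Standing Bounds

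The chain rule gives
$$-\nabla_{W_{gh}}F=\sum_{l\le r}a_l^h\,\mathbb E[z^g\rho_l^\top],\qquad-\partial_{w_j^h}F=a_j^h(G_j^h-\bar G^h),\tag{2}$$
where $\bar G^h=\sum_ja^h_jG_j^h$ and
$$G_j^h=\mathbf 1_{j\le r}\,\mathbb E\langle\rho_j,v^h\rangle+\sum_{h',\,l\le r}a_l^{h'}\,\mathbb E[\bar e_{j+1}^\top W_{hh'}\rho_l].$$
We call these two terms the *key term* and the *query term*. Put
$$\Gamma=\sum_{h,\,l\le r}a_l^h\,\mathbb E\|\rho_l\|\le C,\qquad N_h=\|W_{\cdot h}\|^2+\|\Pi W_{h\cdot}\|^2.$$
Then $\|\nabla_WF\|\le C\Gamma$, and the query term is $O(\|\Pi W_{h\cdot}\|\,\Gamma)$. Since $\Pi z^h=\sum_ja_j^h\bar e_{j+1}$, the formulas (2) also give
$$\bar G^h=-\tfrac12\langle\nabla N_h,\nabla F\rangle,\qquad|\bar G^h|\le C\sqrt{N_h}\,\Gamma.\tag{3}$$

Choose $\bar y\ge B$ such that, for all $|y_0|\le B$,
$$\int_{y_0}^{\bar y}e^{-s^2/2}ds\ \ge\ \Big(1+\frac1{2B}\Big)^{-1}\int_{y_0}^\infty e^{-s^2/2}ds.\tag{4}$$
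Let $K=B+(B^2+\bar y^2)/2+1$.

*Stage $k$* runs from $s_{k-1}$ to $s_k$. In it, the logits $w_l^{h_l}$ with $1\le l\le k$ are called *active*, and all others are called *idle*. Write $b_l=a_l^{h_l}$ and $b_0=1$. The rest of this appendix assumes the following standing bounds up to the current time $t$:
$$\begin{gathered}t\le2\sum_l\tau_l,\qquad\|W\|\le\Lambda^{3/2},\qquad\int_0^t\Gamma\le\Lambda^3,\\ \text{idle logits lie in }[-K,K],\qquad\text{active logits lie in }[-K,2\Lambda].\end{gathered}\tag{S}$$
Idle attention weights are then $O(1/M)$. Those of head $h_l$ are $O((1-b_l)/M)$, and $1-b_l\ge c/M$ for $l\geq 1$.

Let $\mathcal G$ be the event that, for every head $g$,
$$\Big\|\sum_{j>r}a_j^g\bar e_{j+1}\Big\|\le M^{-1/3}\sum_{j>r}a_j^g.$$
It is independent of $\xi_1,\dots,\xi_{r+1}$. By Hoeffding's inequality, its complement has probability at most $Ce^{-cM^{1/3}}$, so it contributes $O(M^{-10})$ to every expectation below. On $\mathcal G$,
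$$z^g=\begin{cases}\nu+b_l\,\bar e_{l+1}+O(M^{-1/3})&\text{if }g=h_l\text{ with }0\le l\le k,\\ \nu+O(M^{-1/3})&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma B.2.** *An idle logit satisfies $\dot w_j^h=\mathbf 1_{j\le r}\,a_j^h\,\mathbb E\langle\rho_j,v^h\rangle$, up to a term whose absolute value has integral $o(1)$. In particular, logits with $j>r$ move by $o(1)$. The centered row of a head outside $\{h_1,\dots,h_k\}$ moves by $o(1)$.*

*Proof.* By (2) and (3), the omitted term is $O(\|W\|\Gamma/M)$. By (2) and (5), the centered row has speed $O(M^{-1/3}\Gamma)$. Both have integral $o(1)$ under (S). ∎

### B.3 A Conservation Law and Its Consequences

**Lemma B.3.** *For $1\le l\le k$, let $A_l=b_l/(1-b_l)$ and*
$$I_l=A_l+\log A_l-\tfrac12N_{h_l}.$$
*Over an interval of length $s$, $I_l$ changes by at most $C\Lambda^{3/2}s/M+o(1)$. Consequently $|I_l|\le C\Lambda^{3/2}$ and $A_l\le C\Lambda^3$.*

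*Proof.* Drop the head index, and put $\hat a_j=a_j/(1-b_l)=O(1/M)$ for $j\ne l$. We have
$$\frac{d}{dt}\log A_l=\dot w_l-\sum_{j\ne l}\hat a_j\dot w_j,\qquad b_l(G_l-\bar G)=(1-b_l)\Big(\bar G-\sum_{j\ne l}\hat a_jG_j\Big).$$
Multiplying the first identity by $1+A_l=1/(1-b_l)$ and using (2) gives
$$\frac d{dt}(A_l+\log A_l)=\bar G-\sum_{j\ne l}\hat a_jG_j-\sum_{j\ne l}\hat a_j^2(G_j-\bar G)+O(M^{-2}).$$
The last term is the amplified error in the equation of motion. By (3), $\bar G=\frac12\dot N_{h_l}+O(M^{-2})$.

Since $|G_j|\le C\Lambda^{3/2}$, the second sum and the key terms of the first sum are $O(\Lambda^{3/2}/M)$. On $\mathcal G$ we have $\sum_{j\ne l}\hat a_j\bar e_{j+1}=O(M^{-1/3})$. The query terms of the first sum therefore total $O(M^{-1/3}\Lambda^{3/2}\Gamma)$, which has integral $o(1)$. The last claims follow from $I_l(0)=O(\Lambda)$ and (S). ∎

**Lemma B.4.** *There is a constant $\epsilon_0\in(0,1/e)$ such that, if $j\le k$ and $\mathcal E_j\le\epsilon_0$, the following hold for $1\le l\le j$.*

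1. *We have $f_j\le C\mathcal E_j$ on $\mathcal G$, and $b_l\|W_{\cdot h_l}\|\ge c\log(1/\mathcal E_j)$.*
2. *If $\mathcal E_j\le M^{-\eta}$ for a fixed $\eta>0$, then $1-b_l=O(\Lambda^{-2})$.*
3. *If $\mu=\min_{1\le l\le j}b_{l-1}b_l\ge1/\Lambda$, then $\|\nabla\mathcal E_j\|\ge c\mu\,\mathcal E_j-M^{-9}$.*

*Proof.* On $\mathcal G$, each $u_l$ is within $o(1)$ of a function of $\xi_1,\dots,\xi_{r+1}$. Each value of this tuple has constant probability, and $\log f_j$ is Lipschitz in $u$ by Lemma B.1(1). Hence $f_j\le C\mathcal E_j$ on $\mathcal G$. It follows that $1-q_l[\xi_l]\le C\sqrt{\mathcal E_j}$ there, which forces $\|u_l\|\ge c\log(1/\mathcal E_j)$. Since $u_l=b_lv^{h_l}+o(1)$, item 1 follows.

In item 2, item 1 gives $N_{h_l}\ge c\eta^2\Lambda^2$. By Lemma B.3, $A_l$ is then at least of order $\Lambda^2$.

For item 3, move each block $W_{h_{l-1}h_l}$, $l\le j$, in the direction $\Pi/(b_{l-1}b_l)$. This direction has norm $O(1/\mu)$. By (5), on $\mathcal G$ it moves each $u_l$, $l\le j$, with velocity $\bar e_l+o(1)$. By Lemma B.1(1) and (5), $f_j$ then changes at rate at most $-f_j/3$. Take expectations. ∎

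## C Proof of Theorem 3.2

Let $\eta_k=10^{-k}$. We prove by induction that (S) holds up to $s_k$, together with the following.

- **(H1)** $\mathcal E_k\le M^{-\eta_k}$ at time $s_k$.
- **(H2)** Up to $s_k$, we have $\|W\|\le C\Lambda$ and $\int\Gamma\le C\Lambda^2$, and idle logits are at most $K-1+o(1)$ in absolute value.
- **(H3)** At time $s_k$, every head $h\notin\{h_0,\dots,h_k\}$ has $\|W_{\cdot h}\|\le C$. Its centered row, the block $\Pi W_{h_kh}$, and its logits $w_l^h$ for $l>k$ are within $o(1)$ of their initial values.

These hold for $k=0$. Assume them for $k-1$. Call the heads $h_1,\dots,h_{k-1}$ *old* and the other heads, including $h_k$, *free*. Write $b=b_k$ and $\mathcal E=\mathcal E_{k-1}$.

We argue by continuity. Each step assumes (S) and a few further bounds, which hold strictly when the step begins. We show that they keep holding with room to spare, so none of them fails before the step ends. The upper bound on active logits never fails, because $A_l\le C\Lambda^3$ gives $w_l^{h_l}\le\Lambda+O(\log\Lambda)$.

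### Step 1: Learned Lags Stay Learned

Let $D$ be a large constant, chosen in Step 3. Steps 1–3 concern the time from $s_{k-1}$ until $b$ reaches $D/\sqrt\Lambda$. They assume
$$\begin{gathered}\mathcal E\le M^{-\eta_{k-1}/2},\qquad\int_{s_{k-1}}^tb\le\Lambda^{2/3},\\ \|W_{\cdot h}\|\le2\sqrt\Lambda\quad\text{and}\quad\|\Pi W_{h\cdot}\|\le B+1\quad\text{for free }h.\end{gathered}\tag{6}$$

By Lemma B.4(2), old heads have $1-b_l=O(\Lambda^{-2})$. Their idle weights are thus $O(\Lambda^{-2}/M)$. By Lemma B.2, their idle logits move by $O(\Lambda^{-2}\Lambda^{3/2})+o(1)=o(1)$.

Since $b\ge c/M$, for $k\le l\le r$ we have
$$\|u_l\|\le C\sum_ha_l^h\|W_{\cdot h}\|\le C\sqrt\Lambda\,b.\tag{7}$$
For $l<k$, Lemma B.1(1) and (2) give $\mathbb E\|\rho_l\|\le C(\mathcal E+\sqrt{\mathcal E\Lambda}\,b)$. Therefore
$$\Gamma\le C(\mathcal E+b).\tag{8}$$

Next we bound the effect of the unlearned lags on $\mathcal E$. For a coordinate $\vartheta$ of $\theta$, let
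$$X_\vartheta=\max_{\xi,\ l<k}\|\partial_\vartheta u_l\|,\qquad Z_\vartheta=\max_{\xi,\ l\ge k}\|\partial_\vartheta u_l\|.$$
By Lemma B.1 and (7),
$$|\partial_\vartheta\mathcal E|\le C\mathcal EX_\vartheta,\qquad|\partial_\vartheta\mathbb E\tilde f_{k-1}|\le C\big(Z_\vartheta+\sqrt{\mathcal E\Lambda}\,b\,X_\vartheta\big).$$

For the boundedly many entries of $W$, we have $X_\vartheta\le C$ and $Z_\vartheta\le Cb$. For logits, we use
$$\partial_{w_j^h}u_l=(\partial_ja_l^h)\,v^h+\sum_{h'}a_l^{h'}\,\Pi W_{hh'}^\top\,\partial_jz^h,$$
together with $\sum_j|\partial_ja_l|\le2a_l$ and $\|\partial_ja\|_1=2a_j(1-a_j)$. Summing over logits gives $\sum X_\vartheta\le C\Lambda^{3/2}$ and, by (7), $\sum Z_\vartheta\le C\sqrt\Lambda\,b$. Each logit also has $X_\vartheta\le C\Lambda^{-1/2}$, for the following reasons.

- For an old head, $a_j(1-a_j)=O(\Lambda^{-2})$ and $\|W\|\le\Lambda^{3/2}$.
- For a free head, the first term is $O(\sqrt\Lambda/M)$. The vector $\partial_jz^h$ has zero sum and norm $O(\Lambda^{-1/2})$, so it acts only through the bounded centered row.

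Because $\mathcal E$ is polynomially small, these bounds give $|\langle\nabla\mathcal E,\nabla\mathbb E\tilde f_{k-1}\rangle|\le Cb\,\mathcal E$. Hence $\dot{\mathcal E}\le-\|\nabla\mathcal E\|^2+Cb\,\mathcal E$. Lemma B.4(3), with $\mu\ge1/4$, and the bound $b\ge c/M$ now yield
$$\frac d{dt}\log(\mathcal E+1/M)\le-c\,\mathcal E+Cb.$$
(For $k=1$ this is trivial.) Integrating, and using (H1), (6) and (8), we obtain
$$\mathcal E\le M^{-\eta_{k-1}+o(1)},\qquad\int_{s_{k-1}}^t\Gamma\le C\Lambda.\tag{9}$$
In particular, $W$ moves by $O(\Lambda)$.

### Step 2: The Race

This step ends at the first time $s_k'$ at which $b=\Lambda^{-3}$.

On $\mathcal G$, Lemma B.4(1) and (7) put every $q_l$ within $O(\Lambda^{-2})$ of the corresponding factor of $R^{k-1}$. So $\theta$ is in state $k-1$. By (5), $z^{h_l}=\nu+\bar e_{l+1}+O(\Lambda^{-2})$ for $0\le l<k$, and $z^g=\nu+O(\Lambda^{-3})$ for free $g$. Since $\mathbb E[\bar e_j\bar e_l^\top]=\mathbf 1_{j=l}\,\Pi/S$, Lemma B.1(3) gives
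$$\mathbb E[z^g\rho_l^\top]=\mathbf 1_{g=h_{k-1},\,l=k}\;\frac{\gamma\,\Pi}{\sqrt{S-1}}+O(\Lambda^{-2}),\qquad\gamma=\frac{\chi_k}{S\sqrt{S-1}}.\tag{10}$$

Fix a free head $h$, and write $a=a_k^h$, $w=w_k^h$ and $y=y_{h_{k-1}h}$. Let $J$ be the unit-norm column whose only nonzero block is $\Pi/\sqrt{S-1}$, in row $h_{k-1}$. By (3), (6) and (8), the query terms of $h$ and $\bar G^h$ are $O(\Lambda^{-5/2})$. Thus (2) and (10) give
$$\dot W_{\cdot h}=\gamma a\big(J+O(\Lambda^{-2})\big),\qquad\dot w=\gamma a\big(y+O(\Lambda^{-3/2})\big).\tag{11}$$
The other key terms of $h$ are $O(\Lambda^{-3/2})$, so by Lemma B.2 its other logits move by $o(1)$. As $a\le\Lambda^{-3}$, its softmax normalizer stays within a factor $1+o(1)$ of its initial value.

Since $y=\langle W_{\cdot h},J\rangle$, we have $\dot y=\gamma a(1+o(1))>0$ and $dw/dy=y+O(\Lambda^{-3/2})$. Let $a_0,y_0,w_0$ be the values at initialization. By (H3), the step starts from $y_0+o(1)$ and $w_0+o(1)$. Since $|y|\le2\sqrt\Lambda$, integration gives
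$$w=w_0+\tfrac12(y^2-y_0^2)+o(1),\qquad a=(1+o(1))\,a_0\,e^{(y^2-y_0^2)/2}.\tag{12}$$
Hence the time since $s_{k-1}$ is
$$\frac1{\gamma a_0}\int_{y_0}^ye^{(y_0^2-s^2)/2}\,ds+o(M).\tag{13}$$
As $y\to\infty$, the main term increases to $\kappa_k(h)/\gamma$.

For $h=h_k$, (13) shows that the step lasts at most $\tau_k+o(M)$. By (12), $y\le\sqrt{2\Lambda}$ throughout, and $b=\Lambda^{-3}$ requires $y=(1+o(1))\sqrt{2\Lambda}$. Therefore $s_k'-s_{k-1}=\tau_k+o(M)$.

By (4), (13) and regularity, any other free head needs time at least $\frac{1+1/B}{1+1/(2B)}\tau_k-o(M)$ to reach $y=\bar y$. So it keeps $y\le\bar y$. Its column stays bounded, and $|w|\le K-1+o(1)$.

It remains to check the assumed bounds. By (11), $\int b\le C\sqrt\Lambda$ and $W_{\cdot h_k}=yJ+O(1)$. By (12), $w_k^{h_k}\ge-K+1-o(1)$. The centered row of $h_k$ has speed $O(\Lambda^{-3}\Gamma)$, so by (9) it moves by $o(1)$. Lemma B.2 covers the other free rows. Together with (9), this verifies (S) and (6).

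### Step 3: The Escape

This step runs from $s_k'$ until $b=D/\sqrt\Lambda$. Assume in addition that it lasts at most $\Lambda^3$ and that $W_{\cdot h_k}$ moves by at most $1$. Idle logits have speed $O(\Lambda^{3/2}/M)$, so they move by $o(1)$.

Let $y=y_{h_{k-1}h_k}=(1+o(1))\sqrt{2\Lambda}$. On $\mathcal G$,
$$v^{h_k}=\frac{y\,\bar e_k}{\sqrt{S-1}}+O(1),\qquad u_k=\beta\,\bar e_k+o(1),\qquad\beta=\frac{by}{\sqrt{S-1}}\le2D.$$
Thus $Q$ is within $o(1)$ of a point of the segment in Lemma B.1(4) with $1-\lambda\ge c$. It follows that $G_k^{h_k}\ge c\sqrt\Lambda$. The query terms of $h_k$ are $O(1)$, and its other key terms carry weight $O(1/M)$. Hence $\bar G^{h_k}=b\,G_k^{h_k}+O(1)$, and
$$\dot w_k^{h_k}\ge c\sqrt\Lambda\,b.$$

This logit needs to increase by only $O(\log\Lambda)$, so $\int b=O(\log\Lambda/\sqrt\Lambda)=o(1)$ over the step. Since $b\ge\Lambda^{-3}/2$, the step lasts $o(\Lambda^3)$. By (8) and (9), $\int\Gamma=o(1)$ over the step, so $W$ moves by $o(1)$. All assumed bounds persist.

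At the end of the step, $\beta=D\sqrt{2/(S-1)}+o(1)$. By Lemma B.1(1), $\mathcal E_k\le Ce^{-2\beta}+o(1)$, with $C$ independent of $D$. Fix $D$ so that this is at most $\epsilon_0/2$.

### Step 4: The New Match Sharpens

This step ends at the first time $s_k$ at which $\mathcal E_k\le M^{-\eta_k}$. In place of (6), assume that $\mathcal E\le M^{-\eta_{k-1}/2}$, that $\mathcal E_k\le\epsilon_0$, and that the step lasts at most $M^{2\eta_k}\le M^{1/5}$.

Idle logits, and the columns of free heads other than $h_k$, have speed $O(\Lambda^{3/2}/M)$. They move by $o(1)$. By Lemma B.1(2), old columns have speed $O(\sqrt{\mathcal E}+1/M)=O(M^{-\eta_{k-1}/4})$. They also move by $o(1)$, because $2\eta_k=\eta_{k-1}/5$.

For $l<k$, we have $1-b_l=O(\Lambda^{-2})$, so $u_l=v^{h_l}+o(1)$. Old query blocks vary by $O(\Lambda^{-2})$, which changes $v^{h_l}$ by $o(1)$. The variation of a free query block $z^g$ acts through $\Pi W_{gh_l}$. This block was bounded when the step began and belongs to an old column, so it stays bounded. Hence $u_l$ changes by $O(1)$ for every $\xi$. By Lemma B.1(1), $\mathcal E$ changes by a bounded factor, and so remains at most $M^{-\eta_{k-1}+o(1)}$.

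We now bound $b$ from below. At the start of the step, $N_{h_k}=O(\Lambda)$ and so $I_k\ge-C\Lambda$. By Lemma B.3, $I_k$ changes by $o(1)$ during the step. Whenever $b\le1/2$, we therefore have $N_{h_k}\le C\Lambda$. With $\omega=\log(1/\mathcal E_k)\in[1,\Lambda]$, Lemma B.4(1) gives
$$1/b\le2+C\sqrt\Lambda/\omega.\tag{14}$$

By Lemma B.4(3) and (14), $\|\nabla\mathcal E_k\|\ge cb\,\mathcal E_k\ge cM^{-1/10}\Lambda^{-1/2}$. For $l>k$, both $u_l$ and its gradient in $\theta$ are $O(\Lambda^{3/2}/M)$. So Lemma B.1(2) gives $\|\nabla\mathbb E\tilde f_k\|=O(\Lambda^3/M)$, which is negligible in comparison. Therefore
$$\|\dot\theta\|\le2\|\nabla\mathcal E_k\|,\qquad\dot{\mathcal E}_k\le-\tfrac12\|\nabla\mathcal E_k\|^2.$$
These imply $\dot\omega\ge cb\|\dot\theta\|$ and $\dot\omega\ge c\,\mathcal E_k/\Lambda$.

By the first inequality and (14), the path has length at most
$$C\int_1^\Lambda\big(1+\sqrt\Lambda/\omega\big)\,d\omega\le C\Lambda.$$
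By the second, $\int\mathcal E_k\le C\Lambda^2$, so the step lasts at most $C\Lambda^2M^{\eta_k}=o(M^{2\eta_k})$. Lemma B.1 gives $\Gamma\le C(\mathcal E_k+\Lambda^{3/2}/M)$, so $\int\Gamma\le C\Lambda^2$. All assumed bounds persist.

We have proved (H1) and (H2). For (H3), note that for each remaining free head $h$, the block $\Pi W_{h_kh}$ moved by $o(1)$ in Steps 2 and 3 as part of the row of $h_k$, and by $o(1)$ in Step 4 as part of the column of $h$. The other claims in (H3) were shown above or in Lemma B.2. This closes the induction.

At time $s_r$, (H1) and Lemma B.4(2) show that $\theta$ is in state $r$. The last assertions of the theorem follow from (H2) and Lemmas B.2 and B.3. ∎

## D Proof of Theorem 4.1

### D.1 Expansion of the Cross-entropy

Take $f=\|Q-R^r\|_\Sigma^2$. Conditions (a) and (b) hold after enlarging $B$. For (c), average over relabelings of the last $r-k$ coordinates. These preserve $\Sigma$, fix $V\otimes\nu^{\otimes(r-k)}$, and send $R^r$ to $R^k$ on average. So $f$ is admissible. On the segment from $R^{k-1}$ to $R^k$, it equals $F_k+(1-\lambda)^2(F_{k-1}-F_k)$, whence
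$$\chi_k=2(F_{k-1}-F_k).\tag{15}$$

The blocks $W_{g0}$ enter the model only through
$$u_0=\Pi\sum_gW_{g0}^\top\nu+\sum_g(\Pi W_{g0}\Pi)^\top z^g.$$
Let $U$ be the component of $(W_{g0})_g$ orthogonal to the subspace on which the first term and all the $\Pi W_{g0}\Pi$ vanish. The model depends only on $(\theta,U)$.

Let $\lambda_*\le1$ be the smallest eigenvalue of the Gram matrix of $a^1,\dots,a^m$. For uniform $\xi$, orthogonality of the $\bar e_j$ gives
$$\mathbb E\|u_0\|^2\ge c\lambda_*\|U\|^2.\tag{16}$$
Let $\Psi=\mathbb E\log\langle\nu,e^{u_0}\rangle$, again for uniform $\xi$. Let $P_\xi=P[R^r]$ be the true law of the next token, and let $\mathcal L_*$ be its expected entropy. We write $\tilde O(X)$ for a quantity bounded by $M^{C}X$.

**Lemma D.1.** *Fix $C_1$. Suppose that $\|W\|\le C_1\Lambda$, $\|U\|\le B+1$, $T\ge\varepsilon^{-5}$, and $\varepsilon$ is below a sufficiently high power of $1/M$. Then*
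$$\nabla_\theta\mathcal L=\nabla_\theta\Psi+\tilde O(\varepsilon),\qquad\nabla_U\mathcal L=\nabla_U\Psi+\tilde O(\varepsilon\|U\|+\varepsilon^2).\tag{17}$$
*If also $\|U\|\le\varepsilon^{3/2}$, the following hold for $0\le k\le r$, up to errors $\tilde O(\varepsilon^{5/2})$:*
$$\begin{gathered}\mathcal L=\mathcal L_*+\varepsilon^2F,\qquad\nabla_\theta\mathcal L=\varepsilon^2\nabla F,\qquad\mathcal L_{k+1}=\mathcal L_*+\varepsilon^2F_k,\\ \tfrac S2\,\mathbb E\|p_\Theta-\hat p_{k+1}\|^2=\varepsilon^2\,\mathbb E\|Q-R^k\|_\Sigma^2.\end{gathered}\tag{18}$$
*The last formula also holds with $(p_\Theta,Q)$ replaced by $(\hat p_{j+1},R^j)$ or by $(P_\xi,R^r)$.*

*Proof.* Let $\delta=\|\Delta\|+\varepsilon$. By Markov's inequality, $\delta\le\varepsilon^{1/8}$ outside an event of probability $O(\varepsilon^{7/2})$. Condition on such a task. Given any past of length at least $r$, the law of the next $M+1$ tokens is uniform up to a factor $1+O(M\delta)$.

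*The output.* Fix a value of $\xi$. For a history $\mathbf c\in[S]^M$, put
$$\phi(\mathbf c)=\prod_{l=1}^MS\,\sigma(u_l)[c_l].$$
When $U=0$, the attention weight of position $i$ is proportional to $\phi_i=\phi(x_{i-1},\dots,x_{i-M})$. Since $\sum_{l=1}^M\|u_l\|\le C\|W\|$, both $\phi$ and $\nabla\phi$ are $\tilde O(1)$. With respect to the uniform law, $\phi$ is a probability density whose marginal on the first $r$ coordinates is $Q$. Hence, given the tokens before position $i-M$, the variables
$$\phi_i,\qquad\nabla\phi_i,\qquad\phi_i(e_{x_i}-\nu),\qquad\nabla\phi_i\,(e_{x_i}-\nu)$$
have respective means
$$1+\tilde O(\delta),\qquad\tilde O(\delta),\qquad\Delta[Q]+\tilde O(\delta^2),\qquad\Delta[\nabla Q]+\tilde O(\delta^2).$$
This fails for at most $r$ initial values of $i$, which affect averages by $\tilde O(1/T)$.

Split the positions into residue classes modulo $M+1$. Within a class, the blocks $(x_{i-M},\dots,x_i)$ are disjoint, so Azuma's inequality applies. Take a union bound over classes, coordinates and all $S^{M+1}$ values of $\xi$. Outside an event of probability $\varepsilon^4$, the four averages over $i$ are within $\tilde O(\sqrt{\log(1/\varepsilon)/T})=\tilde O(\varepsilon^2)$ of the averages of their conditional means. The output $\tilde p$ of the model with $U=0$ then satisfies
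$$\tilde p=\nu+\Delta[Q]+\tilde O(\delta^2),\qquad\nabla\tilde p=\Delta[\nabla Q]+\tilde O(\delta^2).\tag{19}$$
The same argument with $\phi(\mathbf c)=S^k\,\mathbf 1\{c_l=\xi_l\text{ for }l\le k\}$ gives $\hat p_{k+1}=\nu+\Delta[R^k]+\tilde O(\delta^2)$. The at most $M$ additional positions that this estimator counts contribute $\tilde O(1/T)$.

*The exceptional events.* The loss of a sample is always $O(\log(1/\varepsilon))$. Its gradient is always $\tilde O(1)$, because $\|\nabla p_\Theta[x]\|$ is at most $2p_\Theta[x]$ times the largest norm of a score gradient. So the exceptional events contribute $\tilde O(\varepsilon^3)$ to every expectation. Outside them, all entries of $p_\Theta$ are at least $c$, and removing the floor costs $\tilde O(\varepsilon^3)$.

*The loss.* We have $p_\Theta\propto\tilde p\,e^{u_0}$ entrywise. The cross-entropy, minus the entropy of $P_\xi$, therefore equals $\mathrm{KL}(P_\xi\|\tilde p)+\psi$, where
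$$\psi=\log\langle\tilde p,e^{u_0}\rangle-\langle P_\xi,u_0\rangle.$$
By (19) and the identity $\nabla\mathrm{KL}=\langle(\tilde p-P_\xi)/\tilde p,\nabla\tilde p\rangle$, the expansion
$$\mathrm{KL}(P_\xi\|\tilde p)=\tfrac S2\|\Delta[Q-R^r]\|^2+\tilde O(\delta^3)$$
holds both in value and in gradient. For $\psi$, we have
$$\nabla\psi=\langle p_\Theta-P_\xi,\nabla u_0\rangle+\frac{\langle\nabla\tilde p,\,e^{u_0}-\mathbf 1\rangle}{\langle\tilde p,e^{u_0}\rangle},$$
$$p_\Theta-P_\xi=\sigma(u_0)-\nu+\Delta[Q-R^r]+\tilde O(\delta\|U\|+\delta^2).$$
In particular, $\psi$ and $\nabla_\theta\psi$ are $\tilde O(\|U\|^2+\delta\|U\|)$, and $p_\Theta=\tilde p+O(\|U\|)$.

Now average over $\xi$, whose law given the task is uniform up to a factor $1+O(M\delta)$, and then over the task. The term $\sigma(u_0)-\nu$ produces $\nabla\Psi$. The term $\Delta[Q-R^r]$ contributes only $\tilde O(\varepsilon^2)$, because $\mathbb E\Delta=0$. This proves (17). The covariance formula in Assumption 2.1 and the bound $\mathbb E\delta^3=O(\varepsilon^3)$ give (18) and its variants. ∎

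### D.2 Following the Trajectory

Apply Lemma D.1 with $C_1=2C_0$, where $C_0$ comes from Theorem 3.2. Since $u_0$ is bounded and has zero sum,
$$\langle\nabla_U\Psi,U\rangle=\mathbb E\langle\sigma(u_0)-\nu,u_0\rangle\ge c\,\mathbb E\|u_0\|^2.$$
As long as $\lambda_*\ge M^{-2}$ and $\|W\|\le C_1\Lambda$, (16) and (17) give
$$\frac d{dt}\|U\|^2\le-c\,\mathbb E\|u_0\|^2+\tilde O(\varepsilon^2)\|U\|,\qquad\|U(t)\|\le Be^{-ct/M^2}+\tilde O(\varepsilon^2).\tag{20}$$

*The initial phase.* Let $t_*=M^3\log(1/\varepsilon)$, which is $o(M/\varepsilon^2)$. While every coordinate of $\theta$ is within $M^{-1/3}$ of its initial value, regularity gives $\lambda_*\ge c/M$. Then, by (16),
$$|\partial_{w_j^g}\Psi|\le\frac CM\|U\|\,\mathbb E\|u_0\|\le CM^{-1/2}\,\mathbb E\|u_0\|^2.$$
The function $\Psi$ does not depend on the other coordinates of $\theta$, and (20) gives $\int_0^{t_*}\mathbb E\|u_0\|^2\le C$. Up to time $t_*$, each coordinate of $\theta$ therefore moves by $O(M^{-1/2})+\tilde O(\varepsilon t_*)$, which is less than $M^{-1/3}$. At that time, $\|U\|=\tilde O(\varepsilon^2)$.

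*The staircase.* After $t_*$, continue until $\|W\|=C_1\Lambda$ or $\lambda_*=M^{-2}$. By (20), $\|U\|\le\varepsilon^{3/2}$. By (18), the path $s\mapsto\theta(t_*+s/\varepsilon^2)$ follows $-\nabla F$ with error $\tilde O(\varepsilon^{1/2})\le M^{-3}$. Extend it past the stopping time by the exact gradient flow of $F$, and apply Theorem 3.2.

Up to $s_r$, we get $\|W\|\le C_0\Lambda$. Also, the restriction of $a^h$ to lags $j>r$ equals its initial value, up to entrywise factors $1+o(1)$ and a common factor of at least $c\Lambda^{-3}$. Hence $\lambda_*\ge c\Lambda^{-6}/M$. So the stopping time does not occur before $s_r$.

Formula (18) and its variants now give part (a). By (15) and (18), $\tau_k/\varepsilon^2=(1+o(1))(t_k-t_{k-1})$. Theorem 3.2 and (18) give part (c), and part (b) for $k<n$.

*The final state.* At rescaled time $s_r$, we have $\mathcal L\le\mathcal L_*+o(\varepsilon^2)$. This persists forever, because gradient flow decreases $\mathcal L$. With $p'=(p_\Theta+\varepsilon^3\mathbf 1)/(1+S\varepsilon^3)$,
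$$\mathcal L-\mathcal L_*=\mathbb E\,\mathrm{KL}(P_\xi\|p')-\log(1+S\varepsilon^3).$$
So $|\mathcal L-\mathcal L_*|=o(\varepsilon^2)$, and Pinsker's inequality gives $\mathbb E\|p_\Theta-P_\xi\|^2=o(\varepsilon^2)$. By Lemma D.1, $\hat p_n$ satisfies the same two bounds. This proves (b) for $k=n$. ∎

## E Proofs of the Extensions

**Proof of Proposition 4.2.** Here $U=0$, and only query blocks $g\ge1$ appear. Suppose that every coordinate is within $1$ of its initial value. Then all attention weights, all $u_l$ and $\Gamma$ are $O(1/M)$.

By Lemma B.1(3), $\rho_l$ is a constant multiple of $\bar e_l$ plus $O(1/M)$. The coefficient of $\bar e_l$ in $z^g$ is $O(1/M)$, so $\mathbb E[z^g\rho_l^\top]=O(1/M)$. Hence every $G_j^h$ is $O(1/M)$, and by (2) every trained coordinate has $|\partial_\vartheta F|=O(M^{-2})$.

By (18), no coordinate moves by $1$ before time $cM^2/\varepsilon^2$. Until then $Q=R^0+O(1/M)$, and (18) gives the claim. ∎

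**Proof of Corollary 4.3.** In the region of Lemma D.1, the gradient and the Hessian of the loss of one sample are $\tilde O(1)$. Indeed, the first two derivatives of $p_\Theta[x]$ are $\tilde O(p_\Theta[x])$.

Consider the first $O(M\varepsilon^{-6})$ steps, stopped on leaving that region. Discretization changes the gradient by $\tilde O(\varepsilon^4)$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, every batch gradient has error $\tilde O(\varepsilon^{7/2}\sqrt{\log(1/\varepsilon)})$. The interpolated path thus satisfies $\|\dot\Theta+\nabla\mathcal L\|\le\varepsilon^3$.

This is smaller than the errors in (17) and (18), so the argument of Appendix D.2 applies unchanged up to rescaled time $s_r$. ∎

**Proof of Theorem 4.4.** Take $f=\mathbb E_P\,\mathrm{KL}(P_\xi\|P[Q])$. Its derivatives are bounded because $P[Q]\ge1/B$ entrywise. Its second derivative along a zero-sum direction $V$ is
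$$\mathbb E\sum_x\frac{P_\xi[x]\,P[V][x]^2}{P[Q][x]^2}\ge\frac{\|V\|^2}{B^2}.$$
This gives condition (a), after enlarging $B$. Condition (b) follows from the invariance of the prior.

The derivative at $R^k$ along a direction $V'$ of the type in (c) is $-\mathbb E\langle P_\xi/P[R^k],\,P[V']\rangle$. By invariance, we may average over $\xi_{k+1},\dots,\xi_r$. This replaces $P_\xi$ by $P[R^k]$, and the result is $-\mathbb E\langle\mathbf 1,P[V']\rangle=0$. So $f$ is admissible. The same averaging gives $\chi_k=\mathbb E\,\chi^2(P[R^k]\,\|\,P[R^{k-1}])$.

Repeat the concentration argument of Lemma D.1, including the factor $S\sigma(u_0)[x_i]$ in $\phi_i$. The token $x_i$ is independent of its history and of $Y_i$. So, given the task, $\phi_i$ and $\phi_ie_{Y_i}$ have means exactly $1$ and $P[Q]$, for every $U$.

With probability at least $1-1/T$, we obtain $p_\Theta=P[Q]+\tilde O(T^{-1/3})$, in value and in gradient, and $\hat p_{k+1}=P[R^k]+\tilde O(T^{-1/3})$. Hence $\mathcal L=\mathcal L_*+F+\tilde O(T^{-1/3})$, in value and in gradient, and $\mathcal L_{k+1}=\mathcal L_*+F_k+\tilde O(T^{-1/3})$.

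For $T\ge M^C$, these errors are below $M^{-3}$. So $U$ moves by $o(1)$ in time $O(M)$, and Theorem 3.2 applies with the stopping rule $\|W\|=C_1\Lambda$. Part (a) follows from strong convexity and the assumed lower bound on $\mathbb E\|P[V]\|^2$. Parts (b) and (c) follow as in Appendix D.2. ∎
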